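# Optimal Bayesian quadrature beyond the Gaussian degree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If the covariance kernel is built from the first $p$ orthonormal polynomials of a measure, the optimal $n$-point Bayesian quadrature rule for $p=2n$ is known to be the Gaussian rule, with zero posterior variance. We determine asymptotically what happens for $p>2n$. The optimal nodes fill only part of the interval, and the variance tends to the mass of the part they abandon. We also find the second-order term with its sharp constant: each interior endpoint of the occupied set costs $(\log p)^2/(8\pi^2)$ nodes.

***Index Terms*—** Bayesian quadrature, optimal nodes, orthogonal polynomials, worst-case error

## 1. INTRODUCTION

Bayesian quadrature [1, 2] places a Gaussian process prior on an integrand and estimates the integral by its posterior mean. Nodes are called optimal if they minimise the posterior variance. Karvonen and Särkkä [3] studied the kernel $k^p$ formed from the first $p$ orthogonal polynomials of the integration measure. They showed that the Gaussian rule is the unique optimal $n$-point rule when $p=2n$, and that the variance vanishes whenever a classical rule is recovered. This leaves open what the optimal rules are when $p>2n$, which is precisely when their variance is positive.

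Later work has recovered classical weights by changing the prior [4] and has described optimal nodes for totally positive kernels [5], a class that does not contain $k^p$. The closest quantitative result is periodic. On the $L^2$ unit ball of trigonometric polynomials of degree less than $p$, every $n$-point rule has squared worst-case error at least $1-n/p$. For positive weights this is the Cassels–Montgomery inequality [6, Chapter 5]. For arbitrary weights it follows from the Schur product technique [7, 8, 9], specifically from [8, Theorem 1]. Novak and Sengelen Sevim [10] recently solved a related problem, with a different norm, by deleting nodes from an exact rule. Huang [11, Corollary 14.2] shows that nearly minimal positive exact rules have nodes distributed by the equilibrium measure. We know of no corresponding results for $k^p$ when exactness is out of reach.

In this article we let $2n/p\to\alpha\in(0,1)$. Section 3 identifies the limiting variance and the limiting distribution of the nodes. The main result, Theorem 6 in Section 4, gives the next term of the variance. For the uniform probability measure on $[-1,1]$ it says that the minimal variance is

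$$1-\sin\frac{\pi n}{p}+\Big(\frac1{4\pi}\cos\frac{\pi n}{p}+o(1)\Big)\frac{(\log p)^2}{p}. \tag{1}$$

The same proof improves the periodic bound $1-n/p$ by a sharp second term (Corollary 7). Section 5 treats the cube and Section 6 contains examples.

The results are asymptotic and do not identify exact minimisers. The lower bounds assume nothing about the signs of the weights or the separation of the nodes.

## 2. BAYESIAN QUADRATURE WITH POLYNOMIAL KERNELS

Let $\mu$ be a probability measure on $\Omega=[-1,1]$ with infinite support, and write $\mu(f)=\int f\,\mathrm d\mu$. Let $\varphi_0,\varphi_1,\dots$ be its *orthonormal* polynomials, as in the examples of [3], and set

$$k^p(x,x')=\sum_{i=0}^{p-1}\varphi_i(x)\varphi_i(x').$$

### 2.1. Posterior variance

The reproducing kernel Hilbert space of $k^p$ is the space $\mathbb P_{p-1}$ of polynomials of degree less than $p$, with the $L^2(\mu)$ norm. The kernel mean is the constant $1$.

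For a set $\mathcal X\subset\Omega$ of $n\le p$ nodes, the Bayesian rule $Q(f)=\sum_iw_if(x_i)$ has the weights that minimise the worst-case error over the unit ball. The posterior variance $V(\mathcal X)$ is the square of this error [3, Section 2.3]. Thus $q=\sum_iw_ik^p(\cdot,x_i)$ is the orthogonal projection of $1$ onto the span of the $k^p(\cdot,x_i)$, and

$$q=1\text{ on }\mathcal X,\qquad Q(f)=\mu(qf)\ \text{ for } f\in\mathbb P_{p-1},\qquad V(\mathcal X)=1-\mu(q^2). \tag{2}$$

We study $V(n,p)=\inf_{\#\mathcal X=n}V(\mathcal X)$, which is non-increasing in $n$. In one dimension we assume $2n\le p$ from now on.

### 2.2. The arcsine measure

Let $\mathrm d\sigma=\mathrm dx/(\pi\sqrt{1-x^2})$ and define

$$\Lambda(\alpha)=\sup\{\mu(g): 0\le g\le1,\ \sigma(g)\le\alpha\}.$$

By the Neyman–Pearson lemma and inner regularity, $\Lambda(\alpha)$ is also, for $\alpha>0$, the supremum of $\mu(A)$ over compact sets with $\sigma(A)<\alpha$. If $\mathrm d\mu=h\,\mathrm d\sigma$ and $A=\{h>t\}$ has $\sigma(A)=\alpha$, then $\Lambda(\alpha)=\mu(A)$ and every $0\le g\le1$ satisfies

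$$\Lambda(\alpha)-\mu(g)=\sigma\big(|h-t|\,|g-1_A|\big)+t\big(\alpha-\sigma(g)\big). \tag{3}$$

**Definition 1.** The measure $\mu$ is *regular* if $\sup_\Omega|f|\le e^{o(p)}\|f\|_{L^2(\mu)}$ uniformly over $f\in\mathbb P_{p-1}$.

Every measure with an almost everywhere positive density is regular, and the Gaussian nodes of a regular measure have limiting distribution $\sigma$ [12, Chapters 3 and 4].

### 2.3. Lifting to the circle

Through $x=\cos\theta$ and $z=e^{i\theta}$ we identify functions on $\Omega$ with even functions on the unit circle $\mathbb T$. Then $\sigma$ becomes $\mathrm d\theta/2\pi$. Unlabelled integrals, norms, inner products and measures $|B|$ of sets refer to this measure.

The nodes lift to a symmetric set $Z\subset\mathbb T$ of $\ell$ points, where $2n-2\le\ell\le2n$. Let $\mathcal S_p$ be the complex span of $1,z,\dots,z^{p-1}$ and let $\Pi$ be the orthogonal projection of $L^2(\mathbb T)$ onto it. Define

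$$W=\{P\in\mathcal S_p:P=0\text{ on }Z\},\qquad E=\mathcal S_p\ominus W,\qquad b=\frac1p\sum_{i=1}^{\ell}|e_i|^2,$$

where $e_1,\dots,e_\ell$ is any orthonormal basis of $E$. The function $1-b$ is the fooling function behind the Schur technique; compare [10, Proposition 2.3]. We need an exact expression for what that technique discards.

**Lemma 2.** *We have $b\in\mathbb P_{p-1}$, $0\le b\le1$, $\sigma(b)=\ell/p$, and*

$$V(\mathcal X)=1-\mu(b)+\mu\big(b(1-q)^2+(1-b)q^2\big). \tag{4}$$

*Proof.* The reproducing kernel of $\mathcal S_p$ has constant diagonal $p$ on $\mathbb T$, so $p(1-b)$ is the diagonal of the reproducing kernel of $W$. Hence $0\le b\le1$ and $b=1$ on $Z$. Orthonormality gives $\sigma(b)=\ell/p$.

The unitary map $P(z)\mapsto z^{p-1}P(1/z)$ preserves $W$, so the trigonometric polynomial $b$ is even and belongs to $\mathbb P_{p-1}$. Since $b=q$ on $\mathcal X$, Equation (2) gives $\mu(qb)=\mu(q^2)$. The last term of (4) is therefore $\mu(b-2qb+q^2)=\mu(b)-\mu(q^2)$. □

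## 3. OPTIMAL RULES BEYOND THE GAUSSIAN DEGREE

A Gaussian rule for $\mathbb P_{p-1}$ spends about $p\sigma(A)/2$ nodes on an interval $A$. The first theorem says that, to leading order, the best one can do is to cover as much mass as possible at this rate. Its upper bound uses a truncated Gaussian rule, a device familiar on unbounded intervals [13].

**Theorem 3.** *For every $\mu$, $n$ and $p\ge2n$,*

$$V(n,p)\ge1-\Lambda(2n/p).$$

*If $\mu$ is regular and $p\to\infty$ with $2n/p\to\alpha\in(0,1)$, then $V(n,p)\to1-\Lambda(\alpha)$.*

*Proof.* The inequality follows from Lemma 2. As $\Lambda$ is concave, it is continuous at $\alpha$, so only an upper bound remains.

Let $A$ be non-empty and compact with $\sigma(A)<\alpha$. Choose a finite union $G\supset A$ of relatively open intervals and $\varepsilon>0$ with $(1+\varepsilon)\sigma(G)<\alpha$. Fix a polynomial $r\colon\Omega\to[0,1]$ with $r\ge2/3$ on $A$ and $r\le1/3$ outside $G$. With $k=\lfloor\varepsilon p/\deg r\rfloor$, put

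$$\chi=\sum_{j\ge k/2}\binom kjr^j(1-r)^{k-j}.$$

Then $\deg\chi\le\varepsilon p$ and $0\le\chi\le1$. By Hoeffding's inequality there is $c>0$ such that, for large $p$, we have $1-\chi\le e^{-cp}$ on $A$ and $\chi\le e^{-cp}$ outside $G$.

Let $y_i$ and $\lambda_i$ be the nodes and weights of the Gaussian rule with $\lceil(1+\varepsilon)p/2\rceil$ points. It integrates $\chi f$ exactly for $f\in\mathbb P_{p-1}$. The rule $\tilde Q(f)=\sum_{y_i\in G}\lambda_i\chi(y_i)f(y_i)$ has at most $n$ nodes for large $p$, and

$$|\mu(f)-\tilde Q(f)|\le\|1-\chi\|_{L^2(\mu)}\|f\|_{L^2(\mu)}+e^{-cp}\sup_\Omega|f|.$$

Regularity gives $\limsup V(n,p)\le1-\mu(A)$. Now optimise over $A$. □

Every asymptotically optimal design must distribute its nodes in this way.

**Theorem 4.** *Let $\mathrm d\mu=h\,\mathrm d\sigma$ with $h>0$ almost everywhere. Suppose that $A=\{h>t\}$ has $\sigma(A)=\alpha\in(0,1)$ and that $\sigma\{h=t\}=0$. If $p\to\infty$, $2n/p\to\alpha$ and $V(\mathcal X)-V(n,p)\to0$, then*

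$$\frac1n\sum_{x\in\mathcal X}\delta_x\longrightarrow\frac1\alpha\,\sigma|_A\quad\text{weakly}.$$

*Proof.* Theorem 3 and Equations (3) and (4) give $\int|h-t||b-1_A|\to0$. Hence $b\to1_A$ in $L^1$, and we can choose $\zeta=\zeta_p\in\mathbb T$ with $b(\zeta)\to0$. Let $P$ be the reproducing kernel of $W$ at $\zeta$, scaled to unit norm. Then $|P|\le\sqrt p$ on the closed disc and

$$|P(\zeta)|^2=p(1-b(\zeta))=(1-o(1))p. \tag{5}$$

We compute the distribution of the zeros of $P$ in two ways.

Write $W=\omega\mathcal S_r$, where $\omega(z)=\prod_{\xi\in Z}(z-\xi)$ and $r=p-\ell$. Then $P/\omega$ is a multiple of the Christoffel–Darboux kernel of $|\omega|^2\mathrm d\theta$ at $\zeta$. This kernel has $r-1$ simple zeros on $\mathbb T$. Together with $\zeta$ they form the node set $Y$ of a positive rule for this measure that is exact for $z^k$, $|k|<r$ (Szegő quadrature [14]).

Multiplying values on $Y$ by $z$ therefore defines a unitary operator $U$ on $W$ with spectrum $Y$. For $1\le k<r$, the operator $U^k$ agrees with multiplication by $z^k$ on $\omega\mathcal S_{r-k}$, which has codimension $k$. Comparing its trace with that of the compression of $z^k$ to $W$, as in [15], gives

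$$\Big|\sum_{\xi\in Y}\xi^k-p\int z^k(1-b)\Big|\le2k.$$

Thus $p^{-1}\sum_{\xi\in Y}\delta_\xi\to1_{A^c}\,\mathrm d\theta/2\pi$.

Next, we claim that $|P(0)|\ge e^{-o(p)}$. Otherwise $|P(0)|\le\sqrt p\,e^{-3cp}$ along a subsequence, for some $c\in(0,1)$. The function $\log(\sqrt p/|P|)$ is non-negative and harmonic in the disc, so Harnack's inequality gives $|P|\le\sqrt p\,e^{-cp}$ on $|z|=1/2$. The coefficients of $P$ of order at most $cp$ are then exponentially small. Applying the Cauchy–Schwarz inequality to the others yields $|P(\zeta)|^2\le(1-c+o(1))p$, contrary to (5).

All $p-1$ zeros of $P$ lie on $\mathbb T$ and $\log(\|P\|_\infty/|P(0)|)=o(p)$. By the Erdős–Turán theorem [16], they are asymptotically uniformly distributed. Removing those in $Y$ leaves $p^{-1}\sum_{\xi\in Z}\delta_\xi\to1_A\,\mathrm d\theta/2\pi$, which is the assertion. □

## 4. THE COST OF AN ENDPOINT

**Definition 5.** A measure $\mathrm d\mu=h\,\mathrm d\sigma$ is *admissible* at $\alpha\in(0,1)$, with parameters $t$ and $\kappa$, in either of the following cases.

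(i) $h\equiv1$. We then set $t=\kappa=1$.

(ii) The function $h$ is continuous on $\Omega$, real-analytic on $(-1,1)$, and at least $c(1-x^2)^\nu$ for some $c>0$ and $\nu\in\mathbb N$. The level $t$ satisfies $\sigma\{h>t\}=\alpha$ and $h(\pm1)<t$. The equation $h=t$ has $\kappa$ solutions, and $h'\ne0$ at each.

Case (ii) covers, for every $\alpha$, all Jacobi measures with both exponents greater than $-1/2$. For these $\log h$ is strictly concave and $\kappa=2$.

**Theorem 6.** *Let $\mu$ be admissible at $\alpha$. If $p\to\infty$ and $2n/p\to\alpha$, then*

$$V(n,p)=1-\Lambda(2n/p)+\Big(\frac{\kappa t}{4\pi^2}+o(1)\Big)\frac{(\log p)^2}{p}.$$

Throughout the proof, $L=\log p$. In case (ii), the implicit function theorem gives for $\beta$ near $\alpha$ a level $t_\beta$, continuous in $\beta$, such that $A_\beta=\{h>t_\beta\}$ has $\sigma(A_\beta)=\beta$. In case (i), set $t_\beta=1$ and $A_\beta=\{|\theta|<\pi\beta\}$.

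In both cases $\Lambda'(\beta)=t_\beta$, and (3) holds for $\beta$, $t_\beta$ and $A_\beta$. On the circle, $A_\beta$ consists of $\kappa$ arcs whose lengths and gaps are bounded below. All constants are uniform for $\beta$ near $\alpha$.

### 4.1. The upper bound

Rules for band-limited functions on an interval are usually built from prolate functions or Toeplitz eigenvectors [17, 18]. We use the atoms of an Aleksandrov–Clark measure [19] instead, because both their number and the resulting error can be calculated. Let $A=A_\beta$, with $\beta$ to be chosen.

*Approximating the density.* There is a polynomial $H$ of degree $d=O(L^{3/2})$ such that

$$|H-h|\le1/p\ \text{ on }A,\qquad H^2\le Ch\ \text{ on }\Omega. \tag{6}$$

In case (i) take $H=1$. In case (ii), multiply $h/(1-x^2)^\nu$ by a fixed cutoff of Gevrey order $3/2$ that is compactly supported in $(-1,1)$ and equals one near $\overline{A_\alpha}$. The Chebyshev coefficients of the product are $O(\exp(-ck^{2/3}))$. Truncate this series and multiply by $(1-x^2)^\nu$.

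*The rule.* With distance measured in radians, define

$$M(\theta)=\tfrac32\log\big(1+[p\operatorname{dist}(\theta,A)]^{1/3}\big),$$

$$\Theta(z)=z^{p+d}\exp\Big(-\int_{-\pi}^{\pi}\frac{e^{i\phi}+z}{e^{i\phi}-z}M(\phi)\frac{\mathrm d\phi}{2\pi}\Big).$$

As $M$ is even and Hölder continuous, $\Theta$ has real Taylor coefficients and is continuous on the closed disc, with $|\Theta|=e^{-M}$ on $\mathbb T$.

For either sign, $g_\pm=\operatorname{Re}[(1\pm\Theta)/(1\mp\Theta)]$ is the Poisson integral of a probability measure $\rho_\pm$. The Fourier coefficients of $\rho_\pm$ of orders $0<|k|<p+d$ vanish. This measure has density $g_\pm$ on $A^c$ and density zero on $A$, and its singular part is carried by the symmetric set $Z_\pm=\{\Theta=\pm1\}\subset\overline A$.

On $A$ we have

$$\frac{\mathrm d}{\mathrm d\theta}\arg\Theta=p+d+\int_{A^c}\frac{M(\phi)\,\mathrm d\phi}{4\pi\sin^2((\theta-\phi)/2)}>0.$$

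Integrating the kernel $1/(4\pi\sin^2((\theta-\phi)/2))$ in $\mathrm d\theta$ over $A$ gives $1/(\pi\operatorname{dist}(\phi,A))+O(1)$. Each of the $2\kappa$ endpoints therefore adds

$$\frac1\pi\int_0^p\tfrac32\log(1+y^{1/3})\frac{\mathrm dy}y+O(L)=\frac{L^2}{4\pi}+O(L)$$

to the increase of the argument. Consequently

$$\#Z_\pm\le(p+d)\beta+\frac{\kappa L^2}{4\pi^2}+O(L).$$

Choose $\beta$ by $p\beta=2n-\kappa L^2/(4\pi^2)-C'L^{3/2}$, with $C'$ large. Then each of the rules $Q_\pm(f)=\int_{Z_\pm}Hf\,\mathrm d\rho_\pm$ has at most $n$ nodes in $\Omega$.

*The error.* For $f\in\mathbb P_{p-1}$ we have $\int Hf=\int Hf\,\mathrm d\rho_\pm$, so

$$\mu(f)-Q_\pm(f)=\int_A(h-H)f+\int_{A^c}\big(h+H(g_\pm-1)\big)f.$$

The Cauchy–Schwarz inequality and (6) give

$$V(n,p)\le\mu(A^c)+2\int_{A^c}H(g_\pm-1)+C\int_{A^c}(g_\pm-1)^2+O(p^{-2}).$$

On $A^c$, both $(g_\pm-1)^2$ and $|g_++g_--2|=4|\operatorname{Re}[\Theta^2/(1-\Theta^2)]|$ are at most $4(e^M-1)^{-2}$. With $y=p\operatorname{dist}(\theta,A)$ we have $(e^M-1)^{-2}\le\min(y^{-2/3},y^{-1})$, whose integral over $A^c$ is $O(L/p)$. Averaging over the two signs yields

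$$V(n,p)\le1-\Lambda(\beta)+O(L/p).$$

Since $\Lambda'=t+o(1)$ between $\beta$ and $2n/p$, this is the upper bound in Theorem 6.

### 4.2. The lower bound

We show that $E$ contains about $\kappa L^2/(4\pi^2)$ orthonormal functions concentrated where $q\approx0$ and $h\approx t$. Each contributes about $t/p$ to (4). The construction draws on Rosenblum's diagonalisation of Toeplitz operators [20], and the count is modelled on that of Landau and Widom [21]. Neither theorem is needed below.

Let $A=A_{2n/p}$ and, in this subsection, write $t$ for $t_{2n/p}$. For an $n$-point set $\mathcal X$ put $\Delta=p[V(\mathcal X)-1+\Lambda(2n/p)]$. We may assume $\Delta=O(L^2)$. By (3) and (4),

$$\frac\Delta p\ge\int\big[b(1-q)^2+(1-b)q^2\big]h+\int|h-t|\,|b-1_A|. \tag{7}$$

Fix $\delta\in(0,1/20)$. We write $u\lesssim v$ if $u\le p^{o(1)}v$, and call a quantity *negligible* if it is $O(p^{-k})$ for every $k$. All estimates are uniform in the indices that occur.

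**Step 1: $q$ is close to an indicator.** The bracket in (7) equals $b(1-b)+(q-b)^2$. Since $b(1-b)\le|b-1_A|$ and $h+|h-t|\ge t$, we obtain $\int b(1-b)\lesssim1/p$. Bernstein's inequality $|b'|\le p$ now gives

$$\int_{1/3}^{2/3}\#\{b=\tau\}\,\mathrm d\tau=\int_{\{1/3<b<2/3\}}|b'|\,\mathrm d\theta\lesssim1.$$

For some $\tau\in(1/3,2/3)$, the set $B=\{b>\tau\}$ is thus a union of $\lesssim1$ arcs. From $|b-1_B|\le3b(1-b)$, boundedness of $h$, and (7) we get $|B|\to\alpha$ and

$$\int(q-1_B)^2h\lesssim\frac1p,\qquad\int_{A\triangle B}|h-t|\lesssim\frac1p. \tag{8}$$

**Step 2: localisation.** In case (i), set $D=B$, $I_1=\mathbb T$ and $R=1$.

In case (ii), we carry out Steps 2–4 for each of the $2\kappa$ endpoints $\theta_0$ of $A$. Let $I$ be an arc of small fixed length centred at $\theta_0$, on which $|h-t|\ge c|\theta-\theta_0|$. Take these arcs to be disjoint. Let $I_0$ and $I_1$ be the concentric arcs of radii $p^{-\delta/2}$ and $2p^{-\delta/2}$, and put

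$$D=(B\cap I_0)\cup\big(A\cap(I\setminus I_0)\big).$$

The second bound in (8) implies $|D\triangle(A\cap I)|\lesssim p^{-1/2}$. Let $R$ be the Taylor polynomial of $1/h$ in the variable $z$ at $e^{i\theta_0}$, of degree $\lceil2/\delta\rceil$. Its coefficients are bounded independently of $p$.

In both cases $D$ is a union of $\lesssim1$ arcs and $|D|$ stays away from $0$ and $1$. By (8) and the choice of $R$,

$$|(B\triangle D)\cap I_1|\lesssim p^{\delta/2-1},\qquad hR-1=O(1/p)\ \text{ on }I_1. \tag{9}$$

Define

$$\Psi(z)=i\pi\int_D\frac{e^{i\phi}+z}{e^{i\phi}-z}\frac{\mathrm d\phi}{2\pi}.$$

This function maps the disc into the strip $0<\operatorname{Im}\Psi<\pi$. Its boundary values are $s+i\pi1_D$, where

$$s(\theta)=\sum_k\log\left|\frac{\sin((\theta-\theta_k^+)/2)}{\sin((\theta-\theta_k^-)/2)}\right|$$

and $(\theta_k^-,\theta_k^+)$ are the arcs of $D$. We use three properties of $s$.

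(a) It takes each value $\lesssim1$ times, because $e^\Psi$ is a rational function whose degree is the number of arcs.

(b) Its distributions on $D$ and on $D^c$ both have densities comparable to $e^{-|s|}$. Indeed, by the mean value property, $\Psi$ carries $\mathrm d\theta/2\pi$ to the harmonic measure of the strip at $\Psi(0)=i\pi|D|$. The densities on the two boundary lines are $\sin(\pi|D|)/[2\pi(\cosh s\pm\cos\pi|D|)]$. This is the Stein–Weiss formula [22].

(c) In case (ii) there is a sign $\epsilon$ such that $\epsilon s\le\delta L/2+O(1)$ outside $I_1$. For the single arc $A\cap I$ this follows from the formula for $s$. Passing to $D$ alters a subset of $I_0$ of measure $\lesssim p^{-1/2}$, which changes $s$ outside $I_1$ by $\lesssim p^{(\delta-1)/2}$.

**Step 3: test functions.** Put $T=\sqrt L$ and

$$\gamma(\zeta)=\exp\big(-2e^{-T/16}\cosh(\zeta/8)\big).$$

In the strip $|\operatorname{Im}\zeta|\le2\pi$ we have $|\gamma(\zeta)|\ge e^{-2}$ when $|\operatorname{Re}\zeta|\le T/2$, and everywhere

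$$|\gamma(\zeta)|\le\exp\big(-2^{-1/2}e^{(|\operatorname{Re}\zeta|-T/2)/8}\big).$$

In particular, $\gamma$ is negligible there when $|\operatorname{Re}\zeta|\ge T/2+L^{1/4}$. The integrals of $e^{|\operatorname{Re}\zeta|}|\gamma|$ and $|\gamma'|$ along horizontal lines in this strip are $\lesssim1$.

Let $(s_j,a_j)$ run through the points of the lattice $(T+L^{1/4})\mathbb Z\times(2\pi/T)\mathbb Z$ satisfying

$$|s_j|\ge\delta L,\qquad a_j\ge\delta L,\qquad|s_j|+4\pi a_j\le(1-\delta)L. \tag{10}$$

In case (ii) keep only those with $\epsilon s_j>0$. For each sign of $s_j$, the region (10) is a triangle of area $(1-O(\delta))L^2/(8\pi)$. A lattice cell has area $2\pi+o(1)$ and diameter $o(L)$, so the triangle contains

$$(1-O(\delta)+o(1))\frac{L^2}{16\pi^2} \tag{11}$$

points. Define $F_j(\zeta)=e^{|s_j|/2+ia_j\zeta}\gamma(\zeta-s_j)$ and

$$y_j=1_{D^c}F_j(s),\qquad f_j=F_j(\Psi),\qquad u_j=F_j(\Psi-2\pi i),\qquad v_j=F_j(\overline\Psi).$$

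The functions $f_j$, $u_j$ and $\overline{v_j}$ are bounded and analytic in the disc. All four are continuous on $\mathbb T$ and vanish at the endpoints of $D$. By (c), they are negligible outside $I_1$. Comparing boundary values on $D$ and $D^c$ gives

$$y_j=f_j-1_Df_j=v_j-1_Du_j. \tag{12}$$

Let $\|f\|_*$ be the supremum norm plus the total variation on $\mathbb T$. This norm is submultiplicative. Properties (a) and (b), together with (10), give

$$\|y_j\|_*+\|f_j\|_*+\|u_j\|_*\lesssim e^{|s_j|/2+2\pi a_j}\le p^{(1-\delta)/2},\qquad\|1_Df_j\|_2\lesssim e^{-\pi a_j}\le p^{-\delta}. \tag{13}$$

**Step 4: each $y_j$ is close to $E$.** Fourier coefficients satisfy $|\hat f(k)|\le\|f\|_*/|k|$. Hence $\|f-\Pi f\|_2\le Cp^{-1/2}\|f\|_*$ when $f$ is bounded and analytic in the disc. The first identity in (12) and the bounds (13) show that

$$\|y_j-\Pi y_j\|_2\lesssim p^{-\delta/2}. \tag{14}$$

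It remains to bound $\langle P,y_j\rangle$ for unit vectors $P\in W$, and for this we use the second identity in (12). First, $\langle P,v_j\rangle=P(0)\overline{F_j(-i\pi|D|)}$ is negligible because $|s_j|\ge\delta L$.

Next let $G=\Pi(Ru_j)$. Then $\|G-Ru_j\|_2\lesssim p^{-\delta/2}$. Also $\|G\|_\infty\lesssim p^{(1-\delta)/2}$, since $\Pi$ has norm $O(L)$ on $L^\infty$. The product $P\overline G$ is a trigonometric polynomial of degree less than $p$ that vanishes on $Z$. Applying (2) to its even part gives

$$\langle P,qhG\rangle=0.$$

On the other hand,

$$qhG-1_Du_j=(q-1_B)hG+1_Bh(G-Ru_j)+1_B(hR-1)u_j+(1_B-1_D)u_j.$$

Recall that $u_j$ is negligible outside $I_1$. By (8), (9) and (13), the four terms have $L^2$ norms $\lesssim p^{-\delta/2}$, $p^{-\delta/2}$, $p^{-1/2}$ and $p^{-\delta/4}$, respectively. Thus $|\langle P,y_j\rangle|\lesssim p^{-\delta/4}$, and with (14) we conclude that

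$$\operatorname{dist}(y_j,E)\lesssim p^{-\delta/4}. \tag{15}$$

The conjugate-linear isometry $Jf=z^{p-1}\overline f$ preserves $\mathcal S_p$ and $W$, hence also $E$. Therefore (15) holds for $Jy_j$ too.

**Step 5: independence.** For a fixed $D$, property (b) gives

$$\Big\|\sum_jc_jy_j\Big\|_2^2\ge c\int_{\mathbb R}\Big|\sum_jc_jF_j(s)\Big|^2e^{-|s|}\,\mathrm ds.$$

Restrict the integral to the disjoint intervals of length $T$ centred at the distinct values of $s_j$. On each, the terms with other centres are negligible. The remaining terms share a factor satisfying $e^{|s_j|-|s|}|\gamma(s-s_j)|^2\ge e^{-4-T/2}$, and their exponentials $e^{ia_js}$ are orthogonal on the interval. The integral is therefore at least $p^{-o(1)}\sum_j|c_j|^2$.

Functions attached to different endpoints have negligible inner products. Moreover, $\langle y_i,Jy_j\rangle$ is the Fourier coefficient of $y_iy_j$ of order $p-1$, so its modulus is $\lesssim p^{-\delta}$ by (13).

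In either case there are $2\kappa$ triangles. By (11), the family of all $y_j$ and $Jy_j$ has

$$N=(1-O(\delta)+o(1))\frac{\kappa L^2}{4\pi^2}$$

members. Since $N\lesssim1$, the preceding estimates show that the least eigenvalue of its Gram matrix is at least $p^{-o(1)}$. Its span $S$ thus has dimension $N$, and the coefficients of any unit vector in $S$ have absolute sum $\lesssim1$.

**Step 6: conclusion.** Let $\Gamma=\{|q|\le\delta,\ h\ge(1-\delta)t\}$. For large $p$ the second condition holds throughout $I_1$, so (8) and (9) give $|I_1\setminus(D\cup\Gamma)|\lesssim p^{\delta/2-1}$. As $y_j$ vanishes on $D$ and is negligible outside $I_1$, Equation (13) yields

$$\|1_{\Gamma^c}y_j\|_2=\|1_{\Gamma^c}Jy_j\|_2\lesssim p^{-\delta/4}.$$

By this estimate, (15) and Step 5, the orthogonal projection of $S$ into $E$ has dimension $N$, and its unit vectors $e$ satisfy $\int_\Gamma|e|^2\ge1-o(1)$ uniformly. Extending an orthonormal basis of this subspace to one of $E$ gives $p\int_\Gamma b\ge(1-o(1))N$. Finally, by (7),

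$$\Delta\ge p\int_\Gamma b(1-q)^2h\ge(1-\delta)^3(1-o(1))\,tN.$$

Letting $p\to\infty$ and then $\delta\to0$ completes the proof of Theorem 6. □

**Corollary 7.** *If $p\to\infty$ and $n/p\to\alpha\in(0,1)$, then*

$$\inf_{z_i\in\mathbb T,\ w_i\in\mathbb R}\bigg(\Big|1-\sum_{i=1}^nw_i\Big|^2+2\sum_{k=1}^{p-1}\Big|\sum_{i=1}^nw_iz_i^k\Big|^2\bigg)=1-\frac np+\Big(\frac1{4\pi^2}+o(1)\Big)\frac{(\log p)^2}p.$$

*Proof.* The expression is the squared worst-case error on the $L^2$ unit ball of trigonometric polynomials of degree less than $p$. Lemma 2 and the proof of case (i) apply to this space with $Z$ an arbitrary set of $n$ points, and with $n$ in place of $2n$. Symmetry was used only to pass between $\mathbb T$ and $\Omega$. □

## 5. ON THE MULTIVARIATE CASE

Let $\mu$ be a product of $d$ regular probability measures on $[-1,1]^d$, and take the product of their kernels $k^p$. Define $V(n,p)$ as the least squared worst-case error over arbitrary $n$-point rules, and define $\Lambda$ using $\sigma^{\otimes d}$.

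**Theorem 8.** *We have $V(n,p)\ge1-\Lambda(2^dn/p^d)$. If $p\to\infty$ and $2^dn/p^d\to\alpha\in(0,1)$, then $V(n,p)\to1-\Lambda(\alpha)$.*

*Proof.* The nodes lift to at most $2^dn$ points of $\mathbb T^d$. Define $W$ and $E$ inside $\mathcal S_p^{\otimes d}$ and put $b=p^{-d}\sum_i|e_i|^2$. Reflection in each coordinate preserves $W$, so the proof of Lemma 2 gives (4), now with $\int b\le2^dn/p^d$.

For the upper bound, repeat the proof of Theorem 3 with the product Gaussian rule and a finite union $G$ of boxes satisfying $(1+\varepsilon)^d\sigma^{\otimes d}(G)<\alpha$. The inequality of Definition 1 holds on the cube by applying it in each variable. □

## 6. SOME EXAMPLES

For the uniform probability measure on $[-1,1]$, used in the experiments of [3], we have $h(x)=\frac\pi2\sqrt{1-x^2}$. Hence

$$A_\alpha=\Big\{|x|<\sin\frac{\pi\alpha}2\Big\},\qquad\Lambda(\alpha)=\sin\frac{\pi\alpha}2,\qquad t=\frac\pi2\cos\frac{\pi\alpha}2,\qquad\kappa=2,$$

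and Theorem 6 becomes (1). For $p=4n$, the optimal nodes asymptotically fill $[-1/\sqrt2,1/\sqrt2]$ and the variance tends to $1-1/\sqrt2\approx0.293$. They avoid the ends of the interval, where the Gaussian nodes are densest.

For $\mu=\sigma$ we can compare with the Gaussian nodes exactly. Let $2n<p\le4n$ and expand $f=\sum_kc_kT_k\in\mathbb P_{p-1}$ in Chebyshev polynomials. The Gaussian rule returns $c_0-c_{2n}$. One third of this rule has representer $(1-2T_{2n})/3$, which equals one at the nodes and is therefore the polynomial $q$ of (2). The variance at the Gaussian nodes thus jumps from $0$ to $2/3$ as soon as $p$ exceeds $2n$, whereas the optimal variance tends to $1-\alpha$.

## 7. CONCLUSIONS AND DISCUSSION

When $p$ exceeds $2n$ by a fixed proportion, optimal nodes keep the spacing of a Gaussian rule of the required degree and occupy the region where $\mathrm d\mu/\mathrm d\sigma$ is largest. The posterior variance is the mass left uncovered, with a correction of order $(\log p)^2/p$ for each endpoint. Since $Q(1)=1-V(\mathcal X)$, raising $p$ to obtain a positive variance also makes the optimal rule underestimate the integral of the constant $1$ by the same amount.

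The following questions are not settled here:

— What is the second-order behaviour when $2n/p\to1$, in particular for $p=2n+1$?

— Do exact minimisers always exist with distinct nodes, and are their weights positive?

— What replaces Theorem 3 for measures with unbounded support?

— Is the second-order term on the cube an integral over the boundary of the occupied set?

## 8. REFERENCES

[1] A. O'Hagan, "Bayes–Hermite quadrature," *Journal of Statistical Planning and Inference*, vol. 29, pp. 245–260, 1991.

[2] M. Mahsereci and T. Karvonen, "Bayesian quadrature," 2026, arXiv:2602.16218.

[3] T. Karvonen and S. Särkkä, "Classical quadrature rules via Gaussian processes," in *27th IEEE International Workshop on Machine Learning for Signal Processing*, 2017.

[4] T. Karvonen, C. J. Oates, and S. Särkkä, "A Bayes–Sard cubature method," in *Advances in Neural Information Processing Systems*, vol. 31, 2018.

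[5] T. Karvonen, M. Kanagawa, and S. Särkkä, "On the positivity and magnitudes of Bayesian quadrature weights," *Statistics and Computing*, vol. 29, 2019, arXiv:1812.08509.

[6] H. L. Montgomery, *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*, American Mathematical Society, 1994.

[7] J. Vybíral, "A variant of Schur's product theorem and its applications," *Advances in Mathematics*, vol. 368, 107140, 2020.

[8] A. Hinrichs, D. Krieg, E. Novak, and J. Vybíral, "Lower bounds for integration and recovery in $L_2$," *Journal of Complexity*, vol. 72, 2022, arXiv:2108.11853.

[9] D. Krieg and J. Vybíral, "New lower bounds for the integration of periodic functions," 2023, arXiv:2302.02639.

[10] E. Novak and E. Sengelen Sevim, "Optimal quadrature and the curse of dimensionality for a Veronese class," 2026, arXiv:2611.21004.

[11] X. Huang, "Polynomial spaces are locally Paley–Wiener: spectral geometry and sampling redundancy," 2026, arXiv:2611.25844.

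[12] H. Stahl and V. Totik, *General Orthogonal Polynomials*, Cambridge University Press, 1992.

[13] G. Mastroianni and G. Monegato, "Truncated quadrature rules over $(0,\infty)$ and Nyström-type methods," *SIAM Journal on Numerical Analysis*, vol. 41, pp. 1870–1892, 2003.

[14] W. B. Jones, O. Njåstad, and W. J. Thron, "Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle," *Bulletin of the London Mathematical Society*, vol. 21, pp. 113–152, 1989.

[15] B. Simon, "Weak convergence of CD kernels and applications," *Duke Mathematical Journal*, vol. 146, pp. 305–330, 2009.

[16] P. Erdős and P. Turán, "On the distribution of roots of polynomials," *Annals of Mathematics*, vol. 51, pp. 105–119, 1950.

[17] H. Xiao, V. Rokhlin, and N. Yarvin, "Prolate spheroidal wavefunctions, quadrature and interpolation," *Inverse Problems*, vol. 17, pp. 805–838, 2001.

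[18] G. Beylkin and L. Monzón, "On generalized Gaussian quadratures for exponentials and their applications," *Applied and Computational Harmonic Analysis*, vol. 12, pp. 332–373, 2002.

[19] D. N. Clark, "One dimensional perturbations of restricted shifts," *Journal d'Analyse Mathématique*, vol. 25, pp. 169–191, 1972.

[20] M. Rosenblum, "A concrete spectral theory for self-adjoint Toeplitz operators," *American Journal of Mathematics*, vol. 87, pp. 709–718, 1965.

[21] H. J. Landau and H. Widom, "Eigenvalue distribution of time and frequency limiting," *Journal of Mathematical Analysis and Applications*, vol. 77, pp. 469–481, 1980.

[22] E. M. Stein and G. Weiss, "An extension of a theorem of Marcinkiewicz and some of its applications," *Journal of Mathematics and Mechanics*, vol. 8, pp. 263–284, 1959.
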